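# Which Patterns Can One Multigraph Neural Network Detect at Every Graph Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ego IDs, port numbering and reverse message passing allow a graph neural network (GNN) to detect any directed multigraph pattern, provided the network may grow with its input. We determine what remains of this guarantee when the network is fixed. One finite network detects a rooted pattern in all node-labeled multigraphs if and only if deleting the root leaves a forest. For every other pattern, depth times bits per node must grow polynomially with the graph size. A single repeated transaction away from the root is enough to force this.

The choice of aggregation gives a second threshold. A fixed network that aggregates only by sums, as GIN does, can detect directed cycles of length at most five and no longer ones. From length six on, $L$ sum layers need $\Omega(n^{1/L}/\log n)$ bits per node, which is tight up to logarithmic factors and a constant number of layers. One layer of max aggregation removes the obstruction.

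## 1 Introduction

Financial transaction networks are directed multigraphs, and money laundering leaves small patterns in them, such as cycles and scatter-gather structures. Egressy et al. (2024) introduced Multi-GNNs to find these patterns. A Multi-GNN marks the node being classified (the *ego*), numbers the neighbors of each node by *ports*, and aggregates incoming and outgoing edges separately. They proved that such a network can compute unique node IDs, and concluded that it can detect any pattern.

Two questions remain. Firstly, the step from IDs to detection lets the ego collect its entire neighborhood, so the network depends on the input size. A deployed model has a fixed size, while its transaction graph keeps growing. Secondly, the IDs are constructed with min aggregation, whereas the universality corollary and the main experimental model use GIN, which sums. This makes no difference at unlimited width, but it could at fixed width.

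This paper asks which patterns one Multi-GNN can detect in graphs of all sizes, and whether sums suffice.

**Our contributions.** (1) We show that a pattern $H$ with root $r$ is detectable by one finite network exactly when $H-r$ is a forest. (2) We prove polynomial lower bounds for all other patterns, even with arbitrary message and update functions. For parallel edges the bound is linear, although such edges share their port numbers. (3) We prove that sums alone detect directed $k$-cycles exactly when $k\le5$, as a case of a criterion for a larger class of patterns. (4) Where that criterion fails, we give nearly matching bounds on depth and bits per node.

## 2 Related Work

Multi-GNNs build on the port numbering of Sato et al. (2019) and the ego IDs of You et al. (2021). Their universality rests on Loukas (2020), who also imported depth-width lower bounds from distributed computing. Ganesan (2026) determines which adaptations certain entity resolution tasks need, and relies on universality for cycles in general graphs. Bilgi and Atasu (2026) show that, for moment aggregators, combining parallel edges first is stronger than aggregating all edges at once. Proposition 4.3 shows that ports and ego IDs cannot replace that first stage in a narrow network.

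Several works study one network across all graph sizes. Rosenbluth et al. (2023) show that ReLU sum networks do not subsume max networks. Our separation concerns a subgraph query, and permits arbitrary updates that depend on the graph size. Soeteman et al. (2026) assume that IDs are supplied, and use sums with squaring to recognize isomorphism types. Nerem et al. (2026) detect trees with random colors and a small error probability. Our networks are deterministic and receive no IDs.

In distributed computing with IDs, constant-round algorithms are known for trees and for cycles through a given node (Korhonen and Rybicki 2017), and for a tree attached to a given edge (Fraigniaud et al. 2017). Proposition 4.1 is a fixed-network counterpart of these results. It tests distinctness by a squared Vandermonde product, as in Brand et al. (2018). Proposition 4.2 extends the set disjointness method of Drucker et al. (2014).

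Our bound for sums combines covering graphs (Angluin 1980) with an adversary against adaptive linear queries. Such adversaries were developed by Assadi et al. (2020) for real inputs, and by Chakrabarti and Stoeckl (2021) for Boolean inputs with small moduli or two rounds. We borrow from the latter the idea of eliminating a round by disjoint blocks with equal sums, found by sunflower methods. The appendix proves the version we need.

## 3 Background

### 3.1 Graphs and Patterns

A *host* $G$ is a finite directed multigraph without loops, with node labels from a fixed finite alphabet. It has *size at most $n$* if it has at most $n$ nodes and every edge multiplicity is at most $n$.

A *pattern* $(H,r)$ is a weakly connected graph of the same kind, with $k\ge2$ nodes and a root $r$. It *occurs at* $v$ if some label-preserving isomorphism from $H$ to a subgraph of $G$ sends $r$ to $v$. The subgraph need not be induced. The root corresponds to a gray node in Figure 1 of Egressy et al.

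Throughout, $T=H-r$. Cycles of $T$ ignore edge directions, and two edges with the same endpoints form a cycle. A forest therefore has neither parallel nor reciprocal edges.

We assume that the alphabet contains a *blank* label not used by $H$. This is needed only when $T$ has parallel edges. Otherwise our results also hold for unlabeled graphs. Implied constants may depend on $H$ and the alphabet, and logarithms are binary.

**Ports.** Each node numbers its in-neighbors $1,2,\dots$, and separately its out-neighbors. The numbering is *chronological* if it orders neighbors by their earliest edge under some assignment of timestamps. Define the *key* of an edge $e$ at $v$ by $\kappa_v(e)=2p$ if $e$ enters $v$ through port $p$, and $\kappa_v(e)=2p+1$ if it leaves through port $p$. Two edges at $v$ have the same key exactly when they are equal or parallel. Edges have no other features.

### 3.2 Multigraph Neural Networks

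The initial state of a node consists of its label and a bit marking the ego. Each layer computes, for $d\in\{in,out\}$,

$$a_d(v)=\mathrm{Agg}_d\big\{\!\!\big\{\mathrm{Msg}_d\big(h(v),h(u),\kappa_v(e),\kappa_u(e)\big): e\in E_d(v)\big\}\!\!\big\},$$

$$h'(v)=\mathrm{Update}\big(h(v),a_{in}(v),a_{out}(v)\big).$$

Here $E_d(v)$ contains the edges at $v$ with direction $d$, and $u$ is the other end of $e$. A network *detects* $(H,r)$ if the ego's final state decides whether the pattern occurs there, for every choice of ego and ports. Our lower bounds use only chronological ports.

**Finite networks.** Here Msg and Update are feedforward networks with real weights and piecewise polynomial activations having finitely many pieces. Each coordinate is aggregated by sum, min or max, with value $0$ on the empty multiset. Arithmetic is exact, and the sign of one output coordinate gives the answer. A *sum network* uses only sums. Multi-GIN with ReLU is an example.

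**$b$-bit networks.** Here each layer has at most $2^b$ states. Each aggregation is the operation of a commutative monoid with at most $2^b$ elements. Msg, Update and the output rule are arbitrary. The network is *additive* if all its monoids are groups. Means and variances computed from exact fixed-point sums are additive.

**Lemma 3.1.** *On hosts of size at most $n$, a finite network is simulated by an $O(\log n)$-bit network of the same depth, with a constant depending on the network. For a sum network, the simulation is additive.*

## 4 Methods

We first allow all aggregations and then restrict to sums. Complete proofs are in Appendix A.

### 4.1 Forests

Message passing can sum over all homomorphic images of a tree. The difficulty is to discard the images in which two nodes coincide. Given IDs $X_t$, the product $\prod_{s<t}(X_s-X_t)^2$ vanishes on exactly those images and is positive on the others. Each of its monomials can be summed by message passing, and their number does not depend on the host.

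**Proposition 4.1.** *If $T$ is a forest, a finite network with at most $3k$ layers detects $(H,r)$ in all hosts. Its activations are ReLU and squaring. One layer takes a scalar maximum in each direction, and all other aggregations are sums.*

### 4.2 Cycles and Parallel Edges

Suppose two players each hold some edges of the host. They can run a narrow network by exchanging partial aggregates. Deciding whether their edges together close a short cycle requires more communication than this.

**Proposition 4.2.** *Suppose $T$ has a cycle but no parallel edges. Among its blocks containing a cycle, take one with the most edges, and let $g$ be its number of nodes. Every $L$-layer $b$-bit network detecting $(H,r)$ in hosts of size at most $n$ has $Lb=\Omega(n^{1/(g-1)})$.*

Parallel edges need a different argument. Ports are consecutive, so a node discovers repeated edges by comparing its degree with its largest port. We hide the relevant repetitions among irrelevant ones. Keeping the ports valid while doing so leads to the Sperner capacity of the cyclic triangle.

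**Proposition 4.3.** *If $T$ has parallel edges, every $L$-layer $b$-bit network detecting $(H,r)$ in hosts of size at most $n$ has $Lb=\Omega(n)$.*

The blank label cannot be dropped here. In unlabeled hosts, the pattern $r\to s\rightrightarrows t$ is detected by the degree comparison above, after discounting edges to the ego.

Combining Lemma 3.1 with the three propositions gives the classification.

**Theorem 4.4.** *For every pattern $(H,r)$, the following are equivalent.*

1. *$H-r$ is a forest.*
2. *One finite network detects $(H,r)$ in all hosts.*
3. *There are networks detecting $(H,r)$ in hosts of size at most $n$ with $Lb=n^{o(1)}$.*

### 4.3 Sum Aggregation

The maximum in Proposition 4.1 lets each node choose one neighbor closer to the ego, from which it inherits an ID. Neighbors of the ego have no choice to make. Nodes farther away may have many candidates.

Call a node of $T$ *near* if it is adjacent to $r$, and *far* otherwise. Two distinct far nodes are *confusable* if they have the same label, are not adjacent, and have neither a common in-neighbor nor a common out-neighbor.

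**Proposition 4.5.** *If $T$ is a forest without a confusable pair, one finite sum network detects $(H,r)$ in all hosts.*

The shortest directed cycle with a confusable pair is

$$r\to s\to u\to x\to w\to t\to r.$$

To see why $u$ and $w$ cause trouble, take two accounts $c_0,c_1$, each linked to and from the ego by many paths of length two. Add either the cycles $c_0\rightleftarrows x_0$ and $c_1\rightleftarrows x_1$, or the cycle $c_0\to x_0\to c_1\to x_1\to c_0$. Only the second host has a 6-cycle through the ego. The paths to $c_0$ and $c_1$ use disjoint sets of ego ports. Nevertheless, after adding decoy neighbors, these sets can be chosen so that both accounts receive equal sums in every layer.

The construction extends to *separated* patterns. These are the patterns in which $T$ is a tree and at least one of the following holds:

- The near nodes are exactly the leaves of $T$.
- No near node shares a label with a far node.

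**Theorem 4.6.** *A separated pattern is detected in all hosts by one finite sum network if and only if it has no confusable pair. If it has one, let $b^*(n,L)$ be the least $b$ for which an additive $L$-layer $b$-bit network detects it in hosts of size at most $n$. Then*

$$b^*(n,L)=\Omega\!\left(\frac{n^{1/L}}{\log n}\right),\qquad\text{and for }L>3k,\qquad b^*(n,L)=O\!\left(n^{1/(L-3k)}\log n\right).$$

An unlabeled directed $k$-cycle with $k\ge6$ is separated and has a confusable pair. For $k\le5$, Proposition 4.5 applies. Solving the two bounds for $L$ gives the second statement below.

**Corollary 4.6.1.** *One finite sum network detects unlabeled directed $k$-cycles in all hosts if and only if $k\le5$. For fixed $k\ge6$ and $c>1$, the optimal depth of an additive network with $(\log n)^c$ bits is $\Theta(\log n/\log\log n)$. With one max layer, depth $3k$ and $O(\log n)$ bits suffice.*

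The proof also shows that no finite sum network assigns unique IDs in all connected hosts, even within distance two of the ego.

### 4.4 Complexity & Runtime

The networks of Propositions 4.1 and 4.5 have size $k^{O(k)}$. For each ego they use a linear number of arithmetic operations on $O(\log n)$-bit integers. If a size bound $n$ is known, each squaring can be replaced exactly by $O(\log n)$ ReLU units, using the dyadic interpolant of Yarotsky (2017).

## 5 Results

Table 1 applies the theory to laundering patterns. All eight patterns pictured by Egressy et al. can be detected with sums alone, but small changes to them cross both thresholds.

| Pattern (root) | One sum network | One network with max | Lower bound |
|---|---|---|---|
| Degree, fan, gather-scatter (center) | Yes | Yes | |
| Scatter-gather (sink) | Yes | Yes | |
| Biclique with two sinks (sink) | Yes | Yes | |
| Directed $k$-cycle, $k\le5$ | Yes | Yes | |
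| Directed $k$-cycle, $k\ge6$ | No | Yes | $b=\Omega(n^{1/L}/\log n)$ for sums |
| Biclique with two sources and three sinks (sink) | No | No | $Lb=\Omega(n^{1/3})$ |
| Triangle with the edge opposite the root doubled or reciprocated | No | No | $Lb=\Omega(n)$ |

*Table 1: Detection at every graph size.*

The 6-cycle is also the only synthetic task on which their Multi-GIN scores below 90% F1. We do not claim to explain that score: their graphs have small degrees, and Multi-PNA also falls below 90%.

## 6 Conclusion

A fixed Multi-GNN can detect exactly those patterns whose cycles all pass through the root, counting parallel edges as cycles. One max layer is enough to detect all of them, while sums alone already fail on the directed 6-cycle.

The classification for sum networks remains incomplete for patterns that have a confusable pair but are not separated. Our fixed networks use squaring, and we do not determine what ReLU alone can achieve. The lower bounds concern worst-case ports and do not model floating-point rounding.

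## A Proofs

### A.1 Proof of Lemma 3.1

Let $\theta$ list the real constants of the network, and let $n\ge2$. Inputs are nonnegative integers below $2n$, and each sum has fewer than $n^2$ terms. By induction over the network, every computed scalar equals $p(\theta)$ for an integer polynomial $p$ of degree at most $C$ with coefficients bounded by $n^C$. Here $C$ depends only on the network. Hence there are $n^{O(1)}$ possible states and messages.

For a sum coordinate, fix one such polynomial for each message value, and add coefficient vectors modulo $2n^{C+2}+1$. The result determines the real sum. For a min or max coordinate, use the finite ordered set of message values with an identity adjoined. Take the product over all coordinates. ∎

### A.2 Proof of Proposition 4.1

Squaring gives multiplication. On integers, ReLU then gives the indicators $[z=0]=\mathrm{ReLU}(1-z^2)$ and $[z\ge1]=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. We also use the injective pairing $\langle x,y\rangle=(x+y)^2+x$ on nonnegative integers.

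Let $T^*$ be a spanning tree of $H$ consisting of $T$ and one edge between $r$ and each component of $T$. A host node $v$ is *eligible* for $t\ne r$ if:

- it is not the ego and has the label of $t$;
- in each direction, it shares at least as many edges with the ego as $t$ shares with $r$.

Only the ego is eligible for $r$, provided their labels agree. A *placement* $\varphi$ sends the nodes of $H$ to eligible nodes, and the edges of $T^*$ to host edges with the corresponding tails and heads. The pattern occurs at the ego exactly when some placement is injective on nodes.

**Lemma A.1.** *Suppose each node holds an integer $\mathrm{id}(v)$. Let $P$ be a fixed integer polynomial in variables $X_t$ and $Y_{t,f}$, where $f$ is an edge of $T^*$ at $t$. Then $k$ sum layers compute $\sum_\varphi P(\varphi)$ at the ego, where $P(\varphi)$ substitutes $X_t=\mathrm{id}(\varphi(t))$ and $Y_{t,f}=\kappa_{\varphi(t)}(\varphi(f))$.*

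*Proof.* One layer determines eligibility by counting edges to and from the ego. Treat the monomials of $P$ in parallel. For the monomial $\prod X_t^{a_t}\prod Y_{t,f}^{a_{t,f}}$, root $T^*$ at $r$ and set

$$Z_t(v)=[v\text{ eligible for }t]\;\mathrm{id}(v)^{a_t}\prod_{(s,f)}\ \sum_e\kappa_v(e)^{a_{t,f}}\,\kappa_u(e)^{a_{s,f}}\,Z_s(u).$$

The product is over the children $s$ of $t$, with connecting edge $f$. The sum is over the edges $e$ directed at $v$ as $f$ is at $t$, with other end $u$. By distributivity, $Z_r(\text{ego})$ is the sum of the monomial over all placements. The recursion has depth at most $k-1$. ∎

It remains to compute IDs. Using $k-1$ sum layers and indicators, each node finds $d(v)$, its undirected distance from the ego capped at $k$. One max layer computes

$$\kappa^*(v)=\max_e\ \kappa_v(e)\,[d(u)=d(v)-1],$$

over all edges $e$ at $v$, with other end $u$. If $1\le d(v)<k$, this key selects one neighbor, the *parent* of $v$.

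Give the ego ID $1$ and all other nodes ID $0$. In the $j$-th of $k-1$ further layers, each $v$ with $d(v)=j$ sums the vector $(1,\langle\mathrm{id}(u),\kappa_u(e)\rangle)$ over its edges with key $\kappa^*(v)$. If there are $\mu$ such parallel edges, it obtains and stores

$$\mathrm{id}(v)=\big\langle\mu,\ \mu\,\langle\mathrm{id}(u),\kappa_u(e)\rangle\big\rangle\ge2.$$

This number determines the parent's ID and a key at the parent leading to $v$. By induction on distance, all nodes within distance $k-1$ have distinct IDs.

Placements use only these nodes. Apply Lemma A.1 to $P=\prod(X_s-X_t)^2$, taken over all pairs of distinct nodes of $T$. The sum is positive exactly when an injective placement exists. The total depth is $3k-1$. ∎

### A.3 Proof of Proposition 4.2

We use two standard tools here and in the next proof.

**Simulation.** Suppose the nodes are public, and each edge is public or belongs to Alice or Bob. Suppose each player knows the keys of the public edges and of their own. In each layer, the players exchange their partial aggregates for every node and direction. Both can then update all states. The transcript has at most $4nLb$ bits and determines the output.

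**Transversals.** For each node $t$ of $T$, take a class $V_t$ of $m$ nodes with the label of $t$. A *transversal* chooses one node from each class. For $2\le g\le k-1$, there are $M=\Omega(m^{g/(g-1)})$ transversals whose incidence graph with the nodes has no cycle of length at most $2g$.

Indeed, put $R=m^{g/(g-1)}$ and sample $M_0=\lfloor R/(2k^3)\rfloor$ transversals independently and uniformly. For $2\le j\le g$, the expected number of $2j$-cycles is at most

$$M_0^j(km)^jm^{-2j}\le R/(4k^4).$$

Delete one transversal from each such cycle. In some outcome, at least $R/(4k^3)-1$ remain. In particular, any two of them share at most one node.

**Reduction.** Let $F$ be the block chosen in the statement. In every block of $T$ containing a cycle, assign one edge to Alice and another to Bob. Given sets $I,J\subseteq[M]$, place a copy of $T$ on each transversal $i$. Include Alice's edges only if $i\in I$, and Bob's only if $i\in J$. Add an ego, joined to every node of $V_t$ as $r$ is joined to $t$.

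If $I$ and $J$ intersect, the pattern occurs. Conversely, suppose it occurs, so that there is a copy of $F$ avoiding the ego. Each cycle of this copy has length at most $g$ and uses the edges of just one transversal. Otherwise, cutting it where the transversal changes would give a closed non-backtracking walk of length at most $2g$ in the incidence graph.

Any two edges of $F$ lie on a common cycle. The copy therefore lies within one block of the copy of $T$ on one transversal $i$. That block contains a cycle, so it has at most $|E(F)|$ edges. All of them must be present, and thus $i\in I\cap J$.

Give the public edges the earliest timestamps, followed by Alice's and then Bob's. Bob knows his keys once Alice sends her in- and out-degrees. Choosing $m=\lfloor n/k\rfloor$, the players decide disjointness with $4nLb+O(n\log n)$ bits. Deterministic disjointness on $[M]$ needs at least $M$ bits (Kushilevitz and Nisan 1997), which proves the bound. ∎

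### A.4 Proof of Proposition 4.3

The following lemma is due to Calderbank et al. (1993). The short proof follows Blokhuis (1993).

**Lemma A.2.** *Every $Z\subseteq\mathbb F_3^M$ with $|Z|>2^M$ contains distinct $z,z'$ with $z'-z\in\{0,1\}^M$.*

*Proof.* Otherwise, for $z\in Z$, the polynomial $\prod_i(X_i-z_i-2)$ is nonzero at $z$ and vanishes on the rest of $Z$. These polynomials would be linearly independent in the $2^M$-dimensional space of multilinear polynomials. ∎

Take the classes, the ego and $M=\Omega(m^2)$ transversals from A.3, with $g=2$. Edges of $T$ without a parallel edge are placed publicly on every transversal.

For each maximal bundle $f$ of $\mu_f\ge2$ parallel edges from $s$ to $t$ in $T$, add blank copies of $V_s$ and $V_t$. Suppose transversal $i$ contains $x\in V_s$ and $y\in V_t$, whose blank copies are $x^*$ and $y^*$. These four nodes form a *gadget*, with two matchings

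$$\text{straight}=\{x\to y,\ x^*\to y^*\},\qquad\text{crossed}=\{x\to y^*,\ x^*\to y\}.$$

Alice holds $z\in\mathbb F_3^M$ and Bob holds $z'\in\mathbb F_3^M$. They insert the following edges into every gadget of transversal $i$.

| Own $i$-th symbol | Alice | Bob |
|---|---|---|
| 0 | straight, once | nothing |
| 1 | nothing | straight, $\mu_f-1$ times |
| 2 | crossed, once | crossed, once |

Call the resulting host $G(z,z')$. It has $O(m)$ nodes, so we may take $m=\Theta(n)$. Give each gadget and each public edge its own fixed time slot.

Suppose $z'-z\in\{0,1\}^M$. The possible symbol pairs are $00,01,11,12,22,20$. In each case exactly one of the two matchings is present, possibly repeated. Each gadget thus gives each of its nodes exactly one neighbor, in a fixed direction. No other gadget or public edge supplies that neighbor in that direction, because transversals share at most one node.

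On these inputs, the chronological keys in each gadget are therefore independent of $z$ and $z'$. Using these fixed keys defines a simulation protocol on all pairs $(z,z')$. It follows the network whenever $z'-z\in\{0,1\}^M$.

The pattern does not occur in $G(z,z)$, since every multiplicity between non-blank nodes other than the ego is below $\max_f\mu_f$. Classify the words $z$ by their transcript on $(z,z)$ and by how often they use each symbol.

Suppose a class has more than $2^M$ words, and take $z,z'$ from Lemma A.2. Their symbol counts agree, so the pairs $01$, $12$ and $20$ occur equally often. As $z\ne z'$, the pair $01$ occurs at some $i$. Transversal $i$ then carries a complete copy of $T$ in $G(z,z')$. But the rectangle property of deterministic protocols gives $(z,z')$ the same transcript as $(z,z)$ and $(z',z')$, so the network wrongly rejects.

Hence $3^M\le2^M(M+1)^2\,2^{4nLb}$, and $Lb=\Omega(M/n)=\Omega(n)$. ∎

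### A.5 Proof of Proposition 4.5

In one layer, each node other than the ego sums $(1,\kappa_{\text{ego}}(e))$ over the edges it shares with the ego, separately in each direction. Pairing the four resulting numbers gives distinct positive IDs to the ego's neighbors. All other nodes get ID $0$. Apply Lemma A.1 to

$$P=\prod_{\{s,t\}}(X_s-X_t)^2\prod_{c,\{f,f'\}}(Y_{c,f}-Y_{c,f'})^2.$$

The first product is over pairs of distinct nodes of $T$ with at least one near node. The second is over pairs of distinct edges of $T$ that both enter or both leave a node $c$.

For an injective placement, all factors are positive. Now suppose $\varphi(s)=\varphi(t)$ with $s\ne t$. If either node is near, the first product vanishes. Otherwise both are far and have the same label. They are not adjacent, because the host has no loops. Since they are not confusable, they have a common in-neighbor or out-neighbor $c$. The two corresponding host edges have the same key at $\varphi(c)$, so the second product vanishes. ∎

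### A.6 Proof of Theorem 4.6

By Proposition 4.5 and Lemma 3.1, it suffices to prove the two bounds on $b^*$.

**Upper bound.** Replace the max layer in A.2 by a search over digits. Let $\ell=L-3k$ and $q=\lceil(2n)^{1/\ell}\rceil$, and write keys with $\ell$ digits in base $q$. Each node stores the prefix of $\kappa^*(v)$ found so far. Consider its edges that lead closer to the ego and whose keys have this prefix. One sum in $(\mathbb Z/n^2)^q$ per direction counts these edges by their next digit. The node appends the largest digit with a nonzero count. This takes $\ell$ layers and $O(q\log n)$ bits. Lemma 3.1 handles the other layers.

**Equal sums.** A nonempty family $\mathcal F$ is *$\rho$-spread* if every set $U$ is contained in at most $\rho^{-|U|}|\mathcal F|$ of its members. We use the spread lemma of Frankston et al. (2021), which builds on Alweiss et al. (2021):

> There is an absolute constant $K\ge1$ with the following property. If $\mathcal F$ is a $\rho$-spread family of $j$-subsets of $X$ and $K\log(2j)/\rho\le p\le1$, then a random subset containing each element of $X$ independently with probability $p$ contains a member of $\mathcal F$ with probability at least $1/2$.

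For an integer $\beta\ge1$, put $D=2\lceil32K\beta\log(2\beta)\rceil$. For a map $\delta$ into an abelian group, write $\delta(S)=\sum_{i\in S}\delta(i)$.

**Lemma A.3.** *Let $A$ be an abelian group of order at most $2^\beta$, let $|X|=mD$, and let $\delta:X\to A$. Then $X$ has $m$ disjoint subsets of size exactly $\beta+1$ with equal sums.*

*Proof.* Split $X$ into halves of size $M=mD/2$, and consider one half. Let $r_j$ be the largest number of its $j$-subsets with a common sum, and put $\pi_j=j!\,r_j/M^j$.

Among $j$-sets with a given sum, at most $r_{j-\ell}$ contain a given $\ell$-set. Double counting with $\ell=1$ gives $jr_j\le Mr_{j-1}$, so $\pi_j$ is nonincreasing. Also $\pi_0=1$. Since $r_\beta\ge2^{-\beta}\binom M\beta$ and $M\ge2\beta$, we have $\pi_\beta\ge4^{-\beta}$.

Call $j\in[\beta]$ *bad* if $\pi_j<16^{-\ell}\pi_{j-\ell}$ for some $1\le\ell\le j$. Take the largest bad $j$, select such an interval $(j-\ell,j]$, and repeat among the indices at most $j-\ell$. These disjoint intervals cover the bad indices. If their total length is $\lambda>0$, then $4^{-\beta}\le\pi_\beta<16^{-\lambda}$. So fewer than $\beta/2$ indices are bad.

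If $j$ is not bad, then $r_{j-\ell}/r_j\le(16j/M)^\ell$ for all $\ell\le j$. The $j$-sets with a most frequent sum are therefore $M/(16\beta)$-spread. Assign the elements of the half independently and uniformly to $2m$ parts. The spread lemma applies with $p=1/(2m)$, so in some outcome at least $m$ parts contain such a set. This gives $m$ disjoint $j$-sets with equal sums.

Finally, choose $j\in[\beta]$ such that $j$ is not bad for the first half and $\beta+1-j$ is not bad for the second. Fewer than $\beta$ values are excluded. Pair up the sets from the two halves. ∎

An *$L$-round strategy* queries an unknown set $S\subseteq[N]$. In each round it uses the previous answers to choose a map $\delta$ from $[N]$ into an abelian group of order at most $2^\beta$, and it receives $\delta(S)$.

**Lemma A.4.** *If $N\ge2D^L$, then for every $L$-round strategy there are two disjoint nonempty sets that produce the same answers.*

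*Proof.* Put $s=\beta+1$. After round $\ell$ we maintain $2D^{L-\ell}$ disjoint nonempty blocks, such that all unions of exactly $s^{L-\ell}$ blocks produce the same first $\ell$ answers. Start with singletons.

These answers determine the next query $\delta$. Apply Lemma A.3 to the blocks, valued by their sums under $\delta$. We get $2D^{L-\ell-1}$ disjoint new blocks, each a union of $s$ old ones, with a common sum $\tau$. Every union of $s^{L-\ell-1}$ new blocks produces the old answers followed by $s^{L-\ell-1}\tau$. After round $L$, the two remaining blocks are the required sets. ∎

**The hosts.** Let $u,w$ be confusable, and let $f$ be the last edge on the path from $u$ to $w$ in $T$. Construct a labeled graph $B$ from $T$ as follows.

- Identify $u$ with $w$, and call the resulting far nodes *hubs*.
- Replace each near node $t$ by copies $(t,i)$ for $i\in[N]$.
- Replace each edge with a near end by $N$ copies, the $i$-th using the $i$-th copies of its near ends.

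Since $u,w$ are confusable, $B$ has no loops or parallel edges, and its labels are well defined.

Given disjoint nonempty $S_0,S_1\subseteq[N]$, we define hosts $G_0$ and $G_1$. Both start from two copies of $B$, called sheets $0$ and $1$. In $G_1$, every copy of $f$ is rewired so that its end at $w$ lies in the other sheet.

Add an ego. For each near $t$ and each $i\in S_j$, join it to the node $(t,i)$ of sheet $j$, as $r$ is joined to $t$. Call these nodes *live*, and call the other near copies *decoys*. For $i\notin S_0\cup S_1$, join the ego instead to a new *spare* copy of $(t,i)$ with no other neighbors. Each host has at most $3kN$ nodes.

The pattern occurs in $G_1$. Choose $i_0\in S_0$ and $i_1\in S_1$. Map the component of $T-f$ containing $u$ into sheet $0$, using index $i_0$ for near nodes. Map the other component into sheet $1$, using $i_1$. The rewired $f$ joins the two images. The map is injective because $u$ and $w$ lie in different sheets.

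The pattern does not occur in $G_0$. A copy of the connected graph $T$ avoiding the ego would lie in one sheet. Because $H$ is separated, its far nodes must map to hubs. Under the first condition, far nodes have at least two neighbors in $T$, while near copies have only one besides the ego. Under the second, the labels force this. But a sheet has one hub fewer than $T$ has far nodes.

**The ports.** Fix timestamps on $B$ and let the edges of both hosts inherit them. Edges with the same timestamp have no common endpoint. The ego's edges come later, ordered by $i$ and then by a fixed order on the edges at $r$.

Every edge avoiding the ego then has the same keys as in $B$. The keys of an edge at the ego depend only on $(t,i)$, its direction, and whether its other end is live or spare.

**The strategy.** Fix an additive $L$-layer $b$-bit network. We define a strategy with $\beta=kb$ that maintains:

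- one state for the ego;
- one state for each hub of $B$;
- three states for each $(t,i)$, one each for the types live, decoy and spare.

The initial states are given by the labels and the ego bit. The states of $(t,i)$ can be updated without a query. Its keys are known, and its neighbors are among the hubs, the ego, and the near copies with the same index and type.

For an edge $e$ of $T$ between a near node $t$ and a far node, let $m_e(i,\text{type})$ be the current message from $(t,i)$ to the hub along the $i$-th copy of $e$. For a direction $d$, let $m_d(i,\text{type})$ be the total message to the ego in that direction from the near copies with index $i$. The strategy queries the map $\delta$ with coordinates

$$\delta_e(i)=m_e(i,\text{live})-m_e(i,\text{decoy}),\qquad\delta_d(i)=m_d(i,\text{live})-m_d(i,\text{spare}).$$

There are at most $(k-2)+2=k$ coordinates, so the group has order at most $2^\beta$.

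Given the answer $\sigma$, the strategy updates the hubs. It uses $\sum_{i\in[N]}m_e(i,\text{decoy})+\sigma_e$ as the contribution of the copies of $e$, together with the known messages from other hubs. It updates the ego using the aggregates $\sum_{i\in[N]}m_d(i,\text{spare})+2\sigma_d$.

**Indistinguishability.** Suppose $N\ge2D^L$, and take $S_0,S_1$ from Lemma A.4. We claim that in both hosts, after every layer, every node has the state maintained by the strategy.

This holds initially, and the induction step for near copies is immediate. A hub receives all copies of $e$ from a single sheet $j$. Their total is $\sum_im_e(i,\text{decoy})+\delta_e(S_j)$, and $\delta_e(S_j)=\sigma_e$ for both values of $j$. The ego receives $\sum_im_d(i,\text{spare})+\delta_d(S_0)+\delta_d(S_1)$, which is also the value the strategy uses. This proves the claim.

The network therefore gives the same answer on $G_0$ and $G_1$, and errs on one of them. It also gives equal states to the two copies of each hub, which proves the remark on unique IDs in Section 4.3.

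Take $N=\lfloor n/(3k)\rfloor$, with $n$ large enough to allow the multiplicities of $H$. A correct network must have $N<2D^L$, and hence $n<6kD^L$. Since $D=O(b\log(2b))$, we conclude that $b=\Omega(n^{1/L}/\log n)$. ∎
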